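# Consensus Clustering in Subexponential Parameterized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In Consensus Clustering, one is given $n$ partitions of an $m$-element set and seeks a partition whose average Mirkin distance to them is at most $k$. Dörnfelder, Guo, Komusiewicz, and Weller solved this problem in $O(4.24^k\cdot k^3+nm^2)$ time. Building on the recent subexponential algorithms for counting satisfying assignments, we give a deterministic algorithm with running time $2^{O(k/\sqrt{\log k})}\cdot n+O(nm^2)$. The bound remains valid when $k$ is replaced by the stronger parameter "number of dirty element pairs". Furthermore, we give an elementary search tree algorithm with running time $O(2.15^k\cdot k^3+nm^2)$. Finally, we show that an exponent of $o(k/\sqrt{\log k})$ would improve the best known exponent for 3-SAT.

*Keywords:* NP-hard problem, data clustering, subexponential algorithm, search tree algorithm

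## 1. Introduction

Consensus Clustering is the task of summarizing several clusterings of a base set $S$ by a single one. A clustering is a partition of $S$, and its parts are called *clusters*. A partition *co-clusters* a pair of elements if it puts both into one cluster, and *anti-clusters* the pair otherwise. The *Mirkin distance* $\operatorname{dist}(C,C')$ counts the pairs that are co-clustered by exactly one of the partitions $C$ and $C'$. For a multi-set $\mathcal C$ of partitions, write $\operatorname{dist}(C,\mathcal C):=\sum_{C'\in\mathcal C}\operatorname{dist}(C,C')$.

> **Consensus Clustering**
> **Input:** A multi-set $\mathcal C$ of $n$ partitions of an $m$-element set $S$, and an integer $t\ge 0$.
> **Question:** Does some partition $C$ of $S$ satisfy $\operatorname{dist}(C,\mathcal C)\le t$?

The problem is NP-hard [11], and its optimization version is APX-hard already for $n=3$ [5]. Betzler et al. [2] initiated its parameterized study. They call a pair *dirty* if at least a third of the input partitions co-cluster it and at least a third anti-cluster it, and they reduce $S$ to a size linear in the number $d$ of dirty pairs. Dörnfelder et al. [7] considered the average distance $k:=t/n$ and achieved running time $O(4.24^k\cdot k^3+nm^2)$. To our knowledge, this bound has not been improved. They also asked for efficient algorithms for the parameter $d$.

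Every dirty pair contributes at least $n/3$ to the total distance, so $d\le 3k$ in every yes-instance. There is no bound in the other direction. For three copies of the partition into singletons and one copy of $\{S\}$, we have $d=0$, whereas the optimal average distance is $\binom m2/4$.

More is known about the related Cluster Editing problem, parameterized by the number $k$ of edge modifications. For a long time the best exponential factor was $1.62^k$ [3]. In 2026, two preprints refuted the Exponential Time Hypothesis [6, 13]; see also [17]. In particular, 3-SAT with $M$ clauses can be solved in $2^{O(M/\sqrt{\log M})}$ time [6]. Firbas and Sorge [8] and Kundu et al. [12] derived subexponential algorithms for Cluster Editing, the latter with exponent $O(k(\log\log k)^{1/9}/(\log k)^{1/18})$.

These algorithms use that every modification costs a full unit of the parameter. In Consensus Clustering, deciding a pair against the majority may cost only $1/n$, and scaling to integer costs multiplies the budget by $n$. Large weights can be handled by a randomized algorithm for sparse constraint systems [16], but this presupposes a sparse formulation. The natural formulations of our problem have order $k^2$ or $k\log k$ Boolean variables, even after data reduction.

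We obtain three results. First, we solve Consensus Clustering deterministically in

$$2^{O(d/\sqrt{\log d})}\cdot n+O(nm^2)$$

time, and hence in $2^{O(k/\sqrt{\log k})}\cdot n+O(nm^2)$ time (Section 2). This makes the dependence on $k$ subexponential and answers the question about dirty pairs. Apart from textbook algorithms, the proof uses one external result, a counting theorem from the recent preprint literature, which is stated as Lemma 5. Second, without that theorem, we lower the base $4.24$ to $2.15$ (Section 3). Third, we show that any asymptotic improvement of our exponent carries over to 3-SAT (Section 4).

*Preliminaries.* Logarithms are binary, and arithmetic on $O(\log(nm))$-bit numbers takes constant time. For a partition $P$, the cluster containing $a$ is $P(a)$. Let $\mathrm{co}(a,b)$ and $\mathrm{anti}(a,b)$ be the numbers of input partitions that co-cluster and anti-cluster $\{a,b\}$, and let $c(a,b):=\mathrm{co}(a,b)/n$. A pair is *strong* if $c(a,b)>2/3$ and *weak* if $c(a,b)<1/3$. The remaining pairs are the dirty ones. An element is *clean* if it lies in no dirty pair. The inequality $c(a,b)\ge c(a,u)+c(u,b)-1$ gives the following observation of [2] for distinct $a,b,u$:

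$$\text{if } \{a,u\} \text{ and } \{u,b\} \text{ are strong, then } \{a,b\} \text{ is not weak.}\tag{1}$$

A partition $P$ *violates* the strong pairs that it anti-clusters and the weak pairs that it co-clusters. The *excess* of $\{a,b\}$ under $P$ is its contribution to $\operatorname{dist}(P,\mathcal C)/n$ minus $\min\{c(a,b),1-c(a,b)\}$. The excess is at most $1/3$ for a dirty pair, lies in $(1/3,1]$ for a violated pair, and is zero for every other pair. A partition is *optimal* if it minimizes $\operatorname{dist}(P,\mathcal C)$ or, equivalently, the total excess.

For $K\subseteq S$, define

$$h(K):=\sum_{a\in K}\Big(\sum_{b\in K\setminus\{a\}}\mathrm{anti}(a,b)+\sum_{b\in S\setminus K}\mathrm{co}(a,b)\Big).$$

Then $\sum_{K\in P}h(K)=2\operatorname{dist}(P,\mathcal C)$ for every partition $P$ of $S$. For $X\subseteq S$, let $\operatorname{val}(X)$ be the minimum of $\sum_{K\in P}h(K)$ over all partitions $P$ of $X$. This is an integer between $0$ and $nm^2$. Dynamic programming over subsets computes it in $3^{|X|}\cdot m^{O(1)}$ time.

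## 2. A Subexponential Algorithm for the Number of Dirty Pairs

The idea is to divide $S$ into $O(d^{1/3})$ blocks and then move elements between blocks until every cluster of an optimal partition lies within one block. The blocks remain small enough for dynamic programming. The difficulty is that naming a moved element and its destination takes order $\log d$ bits, which would cancel the factor $\sqrt{\log d}$ saved by the counting algorithm. We show that $O(d)$ bits suffice for all moves together. Moreover, each of these bits concerns only two blocks.

*Description of the algorithm.* The algorithm has three phases. The first phase computes all values $\mathrm{co}(a,b)$ and applies a variant of the data reduction of Betzler et al. [2]. For a connected component $K$ of the graph of strong pairs, let $z_K$ be the number of its clean elements, and let $d_K$ be the number of dirty pairs that meet it.

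**Reduction Rule 1.** *Declare every component $K$ with $z_K>2d_K$ to be a cluster. Subtract from $t$ the resulting contribution of all pairs that meet such a component, and delete these components from $S$ and from the input partitions.*

The rule is applied once, and we answer "no" if $t$ becomes negative. From now on, $S$, $m$, $\mathcal C$, and $t$ refer to the reduced instance. The number $d$ keeps its original value, so it remains an upper bound on the number of dirty pairs. Lemma 1 shows that $m\le 6d$. If $d$ is below a sufficiently large constant, or if $n\ge 2^{10d}$, then we decide the instance by comparing $\operatorname{val}(S)$ with $2t$.

Otherwise, the second phase performs four steps.

**Step 1: the reference partition.** Start with $U:=S$. While $U\ne\emptyset$, choose $v\in U$ with the fewest dirty partners in $U$. Form a cluster from $v$ and its strong partners in $U$, and remove this cluster from $U$. Call the resulting partition $R$. This is a pivoting procedure in the sense of [1, 14].

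**Step 2: the large clusters.** As in [8], large clusters are guessed in advance. Branch over all $V\subseteq S$ with $|V|\le 6\sqrt d$ and all $F\subseteq V\times S$ with $|F|\le 20\sqrt d$. Set

$$K_v:=R(v)\mathbin{\triangle}\{u\mid (v,u)\in F\}\quad(v\in V),\qquad S':=S\setminus\bigcup_{v\in V}K_v,$$

where $\triangle$ denotes symmetric difference. Discard the branch unless the sets $K_v$ are nonempty and pairwise disjoint, and $|Q\cap S'|\le 5\sqrt d$ for all $Q\in R$.

**Step 3: the blocks.** Group the nonempty sets $Q\cap S'$, $Q\in R$, greedily into *blocks* $B_1,\dots,B_q$, closing a block as soon as it has at least $d^{2/3}$ elements. The blocks partition $S'$ and satisfy

$$|B_j|\le 6d^{2/3},\qquad q\le 6d^{1/3}+1.$$

**Step 4: the permitted moves.** Let $G$ be the graph on $S$ whose edges are the pairs that are not weak. Consider the random walk that, in each step, goes to a uniformly chosen element of the closed neighborhood in $G$ of its current position. Let $\pi_j(u)$ be the probability that the walk starting at $u$ is in $B_j$ after exactly eight steps. These rational numbers are computed exactly by matrix multiplication. For a set $Y$, put $\pi_j(Y):=\prod_{u\in Y}\pi_j(u)$.

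A *profile* consists of nonnegative integers $a_{ij}$ and $\ell_{ij}$, for all distinct $i,j\in\{1,\dots,q\}$, such that

- (P1) $\sum_{i\ne j}a_{ij}\le 16d^{5/6}$ and $\sum_{i\ne j}a_{ji}\le |B_j|$ for every $j$, and
- (P2) $\sum_{i,j:\,i\ne j}\ell_{ij}\le 768d$.

Branch over all profiles, and compute the lists

$$\mathcal Y_{ij}:=\{Y\subseteq B_i\mid |Y|=a_{ij}\text{ and }\pi_j(Y)\ge 2^{-\ell_{ij}}\}.$$

Discard the branch if a list is empty.

The third phase selects from each list a set $Y_{ij}\in\mathcal Y_{ij}$, to be moved from $B_i$ to $B_j$. The position of $Y_{ij}$ in its list is encoded by $\lceil\log|\mathcal Y_{ij}|\rceil$ Boolean variables. For every $j$, we define a function $f_j$ of the variables that encode the sets $Y_{ij}$ and $Y_{ji}$ with $i\ne j$. Its value is $\infty$ if one of these codes is out of range or if two of the outgoing sets $Y_{ji}$ intersect. Otherwise, its value is $\operatorname{val}(X_j)$, where

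$$X_j:=\Big(B_j\setminus\bigcup_{i\ne j}Y_{ji}\Big)\cup\bigcup_{i\ne j}Y_{ij}.$$

We tabulate these functions and minimize their sum over all assignments $x$, using Lemma 6 below. The answer is "yes" if and only if some branch satisfies

$$\sum_{v\in V}h(K_v)+\min_x\sum_{j=1}^q f_j(x)\le 2t.\tag{2}$$

*Correctness of the algorithm.* We begin with the first phase.

**Lemma 1.** *Every component deleted by Reduction Rule 1 is a cluster of every optimal partition of the original instance. At most $6d$ elements remain.*

*Proof.* Let $K$ be a deleted component. Since $z_K>0$, it contains a clean element. Let $a$ be any such element. By (1), an element at distance two from $a$ in the graph of strong pairs would form a dirty pair with $a$. Hence the strong partners of $a$ are exactly the elements of $K\setminus\{a\}$, and all other pairs containing $a$ are weak. Again by (1), no pair inside $K$ is weak.

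Suppose that $K$ is not a cluster of an optimal partition $C$. Then $C(a)\ne K$ for every clean $a\in K$, so each of these elements lies in a violated pair. Thus at least $z_K/2$ pairs meeting $K$ are violated, and their total excess is greater than $z_K/6>d_K/3$. Now remove the elements of $K$ from their clusters and make $K$ a cluster. No pair meeting $K$ is violated any more, so these pairs have total excess at most $d_K/3$. All other pairs are unaffected. This contradicts the optimality of $C$.

At most $2d$ elements of the original instance are not clean. A dirty pair meets at most two components, so the remaining components contain at most $\sum_K 2d_K\le 4d$ of the originally clean elements. □

The reduced instance is therefore equivalent to the original one. Fix an optimal partition $C$ of the reduced instance. For $K\in C$, let $o_K$ be the number of edges of $G$ with exactly one endpoint in $K$. Although the average distance of $C$ to the input may be quadratic in $d$, its distance to $R$ is only linear.

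**Lemma 2.** *We have $\sum_{v\in S}|C(v)\mathbin\triangle R(v)|\le 20d$ and $\sum_{K\in C}o_K\le 16d$.*

*Proof.* By (1), $R$ co-clusters no weak pair. Consider a round of Step 1 that chooses $v$ and creates the cluster $Q\subseteq U$. Let $\delta(a)$ be the number of dirty partners of $a$ in $U$. If $\{a,b\}$ is strong with $a\in Q$ and $b\in U\setminus Q$, then $a\ne v$, and $\{v,b\}$ is dirty by (1). By the choice of $v$, the number of such pairs is at most

$$|Q|\cdot\delta(v)\le\sum_{a\in Q}\delta(a).$$

Summing over all rounds shows that $R$ violates at most $2d$ pairs. Its total excess is thus at most $2d+d/3=7d/3$. The same bound holds for $C$, so $C$ violates at most $7d$ pairs.

A pair on which $R$ and $C$ disagree is dirty or is violated by one of them. Hence $\operatorname{dist}(R,C)\le 10d$. An edge of $G$ between two clusters of $C$ is dirty or is violated by $C$, so there are at most $8d$ such edges. The two sums in the statement count each of the respective pairs twice. □

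**Lemma 3.** *For every $K\in C$, the graph $G[K]$ is connected and has diameter at most eight.*

*Proof.* If $G[K]$ were disconnected, then splitting $K$ into its components would separate only weak pairs and improve $C$.

Let $a\in K$ have degree $\delta$ in $G[K]$. Making $a$ a singleton does not improve $C$, so

$$\frac{|K|-1}{2}\le\sum_{b\in K\setminus\{a\}}c(a,b)\le\delta+\frac{|K|-1-\delta}{3}.$$

Thus $\delta\ge(|K|-1)/4$, and every closed neighborhood in $G[K]$ has more than $|K|/4$ elements. If $G[K]$ contained a shortest path $v_0,\dots,v_9$, then the closed neighborhoods of $v_0,v_3,v_6,v_9$ would be pairwise disjoint, which is impossible. □

**Proposition 1.** *The algorithm answers "yes" exactly on the yes-instances.*

*Proof.* Suppose that (2) holds in some branch, and take a minimizing assignment. All $f_j$ are finite, so the sets $X_j$ are pairwise disjoint and have union $S'$. Combine the sets $K_v$ with partitions of the sets $X_j$ that attain $\operatorname{val}(X_j)$. By (2), the resulting partition of $S$ has total distance at most $t$.

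Conversely, suppose that $\operatorname{dist}(C,\mathcal C)\le t$. We construct a branch that satisfies (2). Call a cluster of $C$ *large* if it has more than $\sqrt d$ elements, and *small* otherwise. There are at most $6\sqrt d$ large clusters. In each large cluster $K$, choose $v_K\in K$ minimizing $|K\mathbin\triangle R(v_K)|$. Averaging and Lemma 2 give

$$\sum_{K\text{ large}}|K\mathbin\triangle R(v_K)|\le\frac1{\sqrt d}\sum_{v\in S}|C(v)\mathbin\triangle R(v)|\le 20\sqrt d.$$

Hence, in some branch of Step 2, the sets $K_v$ are exactly the large clusters. Let $Q\in R$ and $r:=|Q\cap S'|$. Every $v\in Q\cap S'$ lies in a small cluster, so $|C(v)\mathbin\triangle R(v)|\ge r-\sqrt d$. Therefore $r(r-\sqrt d)\le 20d$, which implies $r\le 5\sqrt d$. The branch is thus not discarded.

For each small cluster $K$, choose as its *home* a block having the largest intersection with $K$. Call the elements of $K$ outside its home *moved*, and let $r_K$ be their number. If $u\in K\cap B_i$ is moved, then $|K\cap B_i|\le|K|/2$. Since $R(u)\cap S'\subseteq B_i$, we get $|C(u)\mathbin\triangle R(u)|\ge|K|/2$. Lemma 2 now yields

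$$\sum_{K\text{ small}}r_K^2\le\sum_{K\text{ small}}r_K|K|\le 40d.\tag{3}$$

For $i\ne j$, let $Y_{ij}$ be the set of elements of $B_i$ whose cluster has home $B_j$. Define

$$\ell_K:=8\lceil\log(|K|+o_K)\rceil,\qquad a_{ij}:=|Y_{ij}|,\qquad \ell_{ij}:=\sum_{u\in Y_{ij}}\ell_{C(u)}.$$

We check that the numbers $a_{ij}$ and $\ell_{ij}$ form a profile. The sets $Y_{ji}$ are disjoint subsets of $B_j$, which gives the second part of (P1). Every cluster with home $B_j$ meets $B_j$, so there are at most $|B_j|$ such clusters. By (3) and the Cauchy–Schwarz inequality,

$$\sum_{i\ne j}a_{ij}=\sum_{K\text{ with home }B_j}r_K\le\sqrt{6d^{2/3}\cdot 40d}\le 16d^{5/6}.$$

For (P2), observe that

$$\ell_K/8\le 1+\log|K|+\log(1+o_K)\le|K|+2\sqrt{o_K}.$$

Using $2r_K\sqrt{o_K}\le r_K^2+o_K$, inequality (3), and Lemma 2, we obtain

$$\sum_{i,j:\,i\ne j}\ell_{ij}=\sum_{K\text{ small}}r_K\ell_K\le 8\sum_{K\text{ small}}\big(r_K|K|+r_K^2+o_K\big)\le 8(40+40+16)d=768d.$$

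Next, we show that $Y_{ij}\in\mathcal Y_{ij}$ for this profile. Let $u\in Y_{ij}$ and $K:=C(u)$. By Lemma 3, there is a path in $G[K]$ of length at most eight from $u$ to $K\cap B_j$. Extend it to exactly eight steps by staying at its last element. Every element of $K$ has a closed neighborhood of size at most $|K|+o_K$ in $G$. Consequently,

$$\pi_j(u)\ge(|K|+o_K)^{-8}\ge 2^{-\ell_K}.$$

Multiplying over $u\in Y_{ij}$ gives $\pi_j(Y_{ij})\ge 2^{-\ell_{ij}}$, as required.

For the assignment that encodes these sets, $X_j$ is the union of the small clusters with home $B_j$. The left-hand side of (2) is therefore at most $\sum_{K\in C}h(K)\le 2t$. □

*Running time analysis.* We first bound the size of the encoding.

**Lemma 4.** *In every branch, the third phase uses $O(d)$ Boolean variables. Each variable is read by two of the functions $f_j$, and each function reads $O(d^{5/6}\log d)$ variables.*

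*Proof.* By the definition of the lists,

$$|\mathcal Y_{ij}|\le 2^{\ell_{ij}}\sum_{Y\subseteq B_i}\pi_j(Y)=2^{\ell_{ij}}\prod_{u\in B_i}\big(1+\pi_j(u)\big)\le 2^{\ell_{ij}}\exp\Big(\sum_{u\in B_i}\pi_j(u)\Big).$$

The blocks are disjoint, so $\sum_j\pi_j(u)\le1$ for every $u$. Together with (P2), this gives

$$\sum_{i,j:\,i\ne j}\lceil\log|\mathcal Y_{ij}|\rceil\le 768d+m\log e+q^2=O(d).$$

The variables for $Y_{ij}$ are read only by $f_i$ and $f_j$. Finally, $|\mathcal Y_{ij}|\le m^{a_{ij}}$. By (P1), the function $f_j$ thus reads at most $(16d^{5/6}+6d^{2/3})\log m+2q$ variables. □

We use the subexponential counting algorithm in the form stated in [15]. A *test* is a constraint on some of the variables of a system of Boolean variables. The number of *occurrences* of the system is the sum, over all tests, of the number of variables read.

**Lemma 5** ([15, Theorem 3.2])**.** *Fix a constant $\gamma\ge1$, and let $\sigma\ge2$. Consider a system of tests with description length $L$, at most $\gamma\sigma$ variables, and at most $\gamma\sigma$ occurrences. Suppose that every test reads at most $\lceil\sigma^{9/10}\rceil$ variables and can be evaluated in time polynomial in $\sigma+L$. Then the number of satisfying assignments can be computed deterministically in $2^{O(\sigma/\sqrt{\log\sigma})}\cdot(\sigma+L)^{O(1)}$ time.*

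The values of a function $f_j$ may have order $d$ bits, so we cannot afford to represent them by variables. We use evaluation and interpolation instead. The device of lifting a modular computation to the integers and reducing it modulo much smaller primes is known, for example, from Kedlaya and Umans [10].

**Lemma 6.** *Given the tables of $f_1,\dots,f_q$, the minimum of $f:=\sum_jf_j$ can be computed deterministically in $2^{O(d/\sqrt{\log d})}\cdot n$ time.*

*Proof.* Assume $q\ge1$, since otherwise the minimum is zero. Let $N=O(d)$ be the number of variables, and let $D:=qnm^2$. Since $n<2^{10d}$, we have $\log D=O(d)$. The polynomial

$$Z(z):=\sum_{x:\,f(x)<\infty}z^{f(x)}$$

has degree at most $D$ and coefficients in $\{0,\dots,2^N\}$. The required minimum is the least exponent with a nonzero coefficient, or $\infty$ if $Z=0$.

A coefficient is zero if and only if it vanishes modulo each of the $N+1$ smallest primes greater than $D$. These primes have magnitude $O((D+N)\log(D+N))$ and can be found by sieving. For each such prime $P$, fast interpolation [9] recovers $Z\bmod P$ from its values at $0,\dots,D$. Sieving and interpolation take $n\cdot d^{O(1)}$ time in total. It remains to perform $n\cdot d^{O(1)}$ evaluations.

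Fix $P$ and $z\in\{0,\dots,D\}$. Let $g_j(x)\in\{0,\dots,P-1\}$ be the residue of $z^{f_j(x)}$ if $f_j(x)$ is finite, where $0^0=1$. Otherwise, let $g_j(x):=0$. The integer

$$\Gamma:=\sum_x\prod_{j=1}^qg_j(x)$$

is congruent to $Z(z)$ modulo $P$. It is smaller than $2^b$ for $b:=N+q\lceil\log P\rceil=O(d^2)$. By the Chinese remainder theorem, $\Gamma$ can be recovered from its residues modulo the first $b$ primes, each of which has magnitude $d^{O(1)}$.

Let $p$ be one of these small primes. For every $j$, introduce $\lceil\log p\rceil$ new variables that encode a nonnegative integer $y_j$, and impose the test

$$y_j<\big(g_j(x)\bmod p\big).$$

This system has exactly $\sum_x\prod_j(g_j(x)\bmod p)$ satisfying assignments, a number congruent to $\Gamma$ modulo $p$.

By Lemma 4, the system has $O(d)$ variables and $O(d)$ occurrences. Each test reads $O(d^{5/6}\log d)$ variables, which is at most $d^{9/10}$ because $d$ is sufficiently large. We describe the tests by their truth tables. These have total size $2^{O(d^{5/6}\log d)}$, can be built within the same time bound, and are evaluated by lookup. Lemma 5 with $\sigma=d$ therefore counts the satisfying assignments in $2^{O(d/\sqrt{\log d})}$ time. Altogether, there are $n\cdot d^{O(1)}$ such calls. □

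**Theorem 1.** *Consensus Clustering can be solved deterministically in $2^{O(d/\sqrt{\log d})}\cdot n+O(nm^2)$ time, where $d$ is the number of dirty pairs. It can also be solved deterministically in $2^{O(k/\sqrt{\log k})}\cdot n+O(nm^2)$ time. In both bounds, a parameter value below two is read as two.*

*Proof.* Correctness is Proposition 1. Computing the values $\mathrm{co}(a,b)$ and applying Reduction Rule 1 takes $O(nm^2)$ time on the original instance. If we compute $\operatorname{val}(S)$ directly, then this takes $3^{6d}\cdot(d+1)^{O(1)}=O(2^{10d})$ time. In both cases in which we do so, this is $O(n)$.

Otherwise, $R$ and the probabilities $\pi_j(u)$ take $d^{O(1)}$ time per branch. Step 2 creates $2^{O(\sqrt d\log d)}$ branches, and each has $d^{O(q^2)}=2^{O(d^{2/3}\log d)}$ profiles. For one profile, the lists are found in $2^{O(d^{2/3})}$ time by enumerating the subsets of each block.

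By Lemma 4, each table has $2^{O(d^{5/6}\log d)}$ entries. By (P1), we have $|X_j|\le22d^{5/6}$, so one entry can be computed in $2^{O(d^{5/6})}$ time. All these factors are absorbed by the bound of Lemma 6, which proves the first claim.

For the second claim, answer "no" if $d>3k$, and run the algorithm otherwise. □

## 3. An Elementary Search Tree for the Average Mirkin Distance

The following algorithm does not use Lemma 5. It adapts the merge branching of Böcker et al. [4] for weighted Cluster Editing. They set aside part of the budget for pairs of weight zero. We use a reserve that varies continuously with the weight and initially equals the unavoidable cost of the pair.

**Theorem 2.** *There is a deterministic search tree algorithm for Consensus Clustering with running time $O(2.15^k\cdot k^3+nm^2)$.*

*Proof.* Answer "no" if $d>3k$. Otherwise, apply Reduction Rule 1, which leaves at most $18k$ elements.

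A node of the search tree consists of a vertex set, a weight $s(u,v)\in\mathbb Q\cup\{-\infty\}$ for every pair, and a budget $\beta$. Two vertices are *adjacent* if their weight is positive. A partition pays $|s(u,v)|$ for each adjacent pair that it anti-clusters and for each nonadjacent pair that it co-clusters. The task is to pay at most $\beta$. Nodes with $\beta<0$ are rejected.

Let $\rho(x):=\max\{0,(1-|x|)/2\}$, with $\rho(\pm\infty)=0$. At the root, the vertices are the elements, and

$$s(u,v):=2c(u,v)-1,\qquad \beta:=t/n-\sum_{\{u,v\}}\rho(s(u,v)).$$

Here $\rho(s(u,v))=\min\{c(u,v),1-c(u,v)\}$, and a partition pays exactly its total excess. The root is thus equivalent to the input.

A *witness* of an adjacent pair $\{u,v\}$ is a third vertex that is adjacent to exactly one of $u$ and $v$. If some adjacent pair has at least two witnesses, we branch into two cases.

- *Separate $u$ and $v$.* Decrease $\beta$ by $s(u,v)$, and set $s(u,v):=-\infty$.
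- *Merge $u$ and $v$.* For every witness $w$, decrease $\beta$ by $\min\{|s(u,w)|,|s(v,w)|\}$. Replace $u$ and $v$ by one vertex, whose weight to each other vertex $w$ is $s(u,w)+s(v,w)$.

In either case, the payment of every partition consistent with the decision drops by exactly the amount subtracted from $\beta$. Hence the branching is correct.

Suppose that no branching is possible. The connected components can be solved independently, and a complete component costs nothing. Any other component contains an induced path $a,u,b$. Since each adjacent pair has at most one witness, the closed neighborhoods satisfy $N[a]=N[u]\setminus\{b\}$ and $N[b]=N[u]\setminus\{a\}$. Every $w\in N[u]\setminus\{a,b\}$ is therefore adjacent to both $a$ and $b$, and the same argument gives $N[w]=N[a]\cup\{b\}=N[u]$. Thus the component is $N[u]$, and $\{a,b\}$ is its only nonadjacent pair. Its optimal cost is the smaller of $|s(a,b)|$ and the weight of a minimum $a$–$b$ cut in the graph of adjacent pairs. Every node can consequently be processed in $O(k^3)$ time.

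To bound the size of the tree, use the measure

$$\mu:=\beta+\sum_{\{u,v\}}\rho(s(u,v)).$$

It is at most $k$ at the root and nonnegative at every node that is not rejected. Consider branching on a pair of weight $s>0$. Separating decreases $\mu$ by $s+\rho(s)$.

Merging decreases $\mu$ by $\rho(s)$ plus one term for each other vertex $w$. Let $x\le y$ be the absolute values of $s(u,w)$ and $s(v,w)$. If $w$ is not a witness, its term is $\rho(x)+\rho(y)-\rho(x+y)\ge0$. If $w$ is a witness, then $x$ is finite and its term is

$$x+\rho(x)+\rho(y)-\rho(y-x)\ge x/2+\rho(x)\ge1/2,$$

because $\rho$ is $\frac12$-Lipschitz. Thus merging decreases $\mu$ by at least $1+\rho(s)$.

The two decreases are therefore at least $\alpha$ and $2-\alpha$, where $\alpha:=\min\{1,(1+s)/2\}\in[1/2,1]$. For $\lambda:=2.15$,

$$\lambda^{-\alpha}+\lambda^{-(2-\alpha)}\le\lambda^{-1/2}+\lambda^{-3/2}<1.$$

Hence the search tree has $O(2.15^k)$ nodes. □

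## 4. Hardness of Improving the Exponent

We now show that $k$ can be kept linear in a reduction from 3-SAT. Like the APX-hardness proof of Bonizzoni et al. [5], the reduction passes through Independent Set in graphs of maximum degree three. We give a short construction in which the parameter is easy to track.

**Theorem 3.** *A 3-CNF formula with $M$ clauses can be transformed in polynomial time into an equivalent instance of Consensus Clustering with $n=35$, $m=O(M)$, and $k=O(M)$.*

*Proof.* The first step is standard. For a variable with $r$ occurrences, create a cycle of length $2r+2$, labeled alternately with the variable and its negation. For each clause, create a clique on its literals. Join each clique vertex to a private cycle vertex with the complementary label. The resulting graph $H$ has $\nu=O(M)$ vertices and maximum degree at most three. Let $\kappa$ be $M$ plus half the total length of the cycles. An independent set of size $\kappa$ must take one label class from each cycle and one vertex from each clique. It therefore exists if and only if the formula is satisfiable.

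Add *half-edges*, which have only one end, until every vertex of $H$ has exactly three incident edges or half-edges. We call both kinds edges. Number the ends of each edge by $1$ and $2$, where a half-edge has only end $1$. The base set contains an element $y_e$ for each edge $e$, and an element $x_{e,u}$ for each end $u$ of $e$. Let $T_u$ consist of the three elements $x_{e,u}$ at the vertex $u$.

The input partitions are as follows, where all elements not mentioned are singletons.

- For $i=1,2$, take ten copies of the partition that has, for each vertex $u$, the cluster $T_u\cup\{y_e\mid u\text{ is end }i\text{ of }e\}$.
- For $i=1,2$, take four copies of the partition with the clusters $\{y_e,x_{e,u}\}$, where $u$ is end $i$ of $e$.
- Take seven copies of the partition that has, for each edge $e$, the cluster $\{y_e\}\cup\{x_{e,u}\mid u\text{ is an end of }e\}$.

Define the *gain* of a pair as $\mathrm{co}-\mathrm{anti}$, and the gain of a partition as the total gain of its co-clustered pairs. The total distance of a partition is $\sum_{\{a,b\}}\mathrm{co}(a,b)$ minus its gain. The construction gives these values.

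| Pair | co | Gain |
|---|---|---|
| inside some $T_u$ | $20$ | $5$ |
| $\{y_e,x_{e,u}\}$ | $21$ | $7$ |
| any other pair containing some $y_e$ | $\le10$ | $\le-15$ |
| any remaining pair | $\le7$ | $\le-21$ |

The positive gains at an element $y_e$ sum to at most $14$, and those at an element $x_{e,u}$ sum to $17$. If a cluster contains a pair of negative gain, then making a suitable element of that pair a singleton increases the gain. In an optimal partition, every cluster is thus a singleton, a pair $\{y_e,x_{e,u}\}$, or a subset of some $T_u$.

Suppose that $i$ elements of $T_u$ are paired with their elements $y_e$. Then the clusters meeting $T_u$ have gain at most $7i+5\binom{3-i}{2}$. For $i=0,1,2,3$, this equals $15,12,14,21$. The vertices with $i=3$ are independent in $H$, because each $y_e$ is paired at most once. Conversely, given an independent set, we can realize gain $21$ at its vertices and gain $15$ at all others. The maximum gain is therefore $15\nu+6\alpha(H)$, where $\alpha(H)$ is the independence number.

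Setting $t:=\sum_{\{a,b\}}\mathrm{co}(a,b)-15\nu-6\kappa$ yields an equivalent instance. We have $t\ge0$, since the pairs inside the sets $T_u$ alone contribute $60\nu$ to the sum. Finally, $m\le6\nu$, and every input cluster has at most six elements. Hence $k=t/n\le5m/2=O(M)$. □

**Corollary 1.** *If Consensus Clustering with 35 input partitions can be solved in $2^{o(k/\sqrt{\log k})}\cdot m^{O(1)}$ time, then 3-SAT can be solved in $2^{o(M/\sqrt{\log M})}$ time. The same holds with $d$ in place of $k$.*

## 5. Conclusion

For both the average Mirkin distance and the number of dirty pairs, the exponent for Consensus Clustering now matches the best known exponent for 3-SAT up to a constant factor. Several questions remain. Can the factor $n$ in Theorem 1 be removed from the subexponential term without weakening the exponent? Is the same running time possible in polynomial space? Finally, Theorem 1 is an asymptotic result with large constants. It would be useful to know how far the base in Theorem 2 can be lowered by branching rules simple enough to implement.
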